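\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{xmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{\bf A counting proof \\ of the universality of quantized neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Quantized neural networks restrict their weights and activations to a few values.
Leonardi and Spallanzani showed that three-layer networks of this kind approximate every Lipschitz function on a cube uniformly, with an explicit bound on the number of neurons.
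Their proof builds, for each cell of a grid, a sub-network that recognises it.
In this paper, we prove their theorem in full without such sub-networks.
First, we observe that if the neurons of the first layer are suitably repeated, the number of active ones is the index of the cell containing the input.
The theorem then follows from one telescoping sum, with all the weights of the second layer equal to one.
Finally, we give a short proof of the pointwise convergence theorem of the same authors for regularised Heaviside networks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A deep neural network is much cheaper to store and to evaluate when its operands take few values.
This is the motivation for \textit{quantized neural networks} (QNNs), whose hidden layers may have, for instance, weights in $\{-1,0,1\}$ and outputs in $\{0,1\}$.
The classical density theorems \cite{Cybenko1989, Hornik1991} choose the weights freely among the real numbers, so they do not cover these networks.

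Leonardi and Spallanzani \cite[Theorem~3.2]{LS} proved that two quantized layers followed by a linear map approximate any Lipschitz function on a cube, and they bounded the size of the network; an earlier version is in \cite{Spallanzani2019}.
We regard this as the main theorem of \cite{LS}.
Its proof rests on \textit{cell recognition}: the cube is partitioned into boxes, and the characteristic function of each box is realised as a conjunction of half-space tests.
For networks of step units this method goes back at least to Blum and Li \cite{Blum1991}.
It has been adapted to weights in $\{-1,1\}$ by Yayla, G\"unzel, Ramosaj and Chen \cite{Yayla2021} and, for $L^p$ approximation, by Acosta and Bersetche \cite[Remark~3]{Acosta2026}.
Mikulincer and Reichman \cite{Mikulincer2022} recognise orthants instead of boxes, and approximate monotone functions by means of a third hidden layer and a telescoping sum.

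Our proof belongs to another tradition, that of Kolmogorov superpositions, in which the input is compressed into sums of univariate functions.
K\r{u}rkov\'a \cite{Kurkova1992} used staircase functions to turn such superpositions into networks with two hidden layers and real weights.
Her size estimates were improved for Heaviside units by Ito \cite{Ito1994}, whose construction we have not been able to compare with ours in detail.
The particular sum that we need is the positional index of a grid cell.
It is computed, with floor activations and large weights, in the networks of Shen, Yang and Zhang \cite{Shen2021}, among many others; in \cite{LS} it serves only to label the boxes.

Large weights are precisely what a QNN lacks.
However, by a folklore device from the theory of threshold circuits, a positive integer weight can be replaced by that many copies of a neuron.
Our observation is that, for the positional index, this costs exactly one neuron per cell, which is well within the bound of \cite{LS}.
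The second layer then has only to count its active inputs.
None of the ingredients is new, but we have not seen them combined into a proof of the quantized theorem.

\bigskip
The remaining sections have the following content.
\begin{itemize}
    \item Section~\ref{sec:notation} fixes the notation.
    \item Section~\ref{sec:expressivity} proves Theorem~\ref{th:expressivity}, which contains \cite[Theorem~3.2]{LS} together with its size bound, and compares the two arguments.
    \item Section~\ref{sec:discontinuity} treats the result of \cite{LS} with the most involved proof, the pointwise convergence theorem \cite[Theorem~5.1]{LS}. It is independent of Section~\ref{sec:expressivity}.
\end{itemize}
Neither proof relies on any cited result.
We do not revisit \cite[Theorem~4.1]{LS}, whose proof already amounts to one triangle inequality per layer.

\section{Notation and definitions}
\label{sec:notation}

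\subsection{Feedforward networks}
Vectors are rows, and $\|\cdot\|$ is the Euclidean norm.
A \textbf{layer map} with $n_\ell$ \textbf{neurons} is a function
\begin{equation*}
    \ph^{\ell} : \R^{n_{\ell-1}} \to \R^{n_{\ell}} \,, \qquad
    \ph^{\ell}(\x) \coloneqq \sigma(\x \W^{\ell} + \bb^{\ell}) \,,
\end{equation*}
where $\W^{\ell}$ is the matrix of \textbf{weights}, $\bb^{\ell}$ is the vector of \textbf{biases}, and the \textbf{activation function} $\sigma$ acts on each component.
The components of $\x\W^\ell+\bb^\ell$ are the \textbf{pre-activations} of the neurons.
A \textbf{network} is a composition $\Phi = \ph^{L} \circ \dots \circ \ph^{1}$, considered on an input set $X^0 \subseteq \R^{d}$, where $d \coloneqq n_0$.

\subsection{Quantization}
The \textbf{Heaviside function}, denoted by $H^+$ in \cite{LS}, is
\begin{equation*}
    H(s) \coloneqq
    \begin{cases}
        0 \,, &\text{if } s < 0 \,, \\
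        1 \,, &\text{if } s \geq 0 \,.
    \end{cases}
\end{equation*}
A neuron is \textbf{active} when its output is $1$.
In this paper, a \textbf{QNN} is a network in which every layer but the last has weights in $\{-1,0,1\}$ and activation function $H$, while the last layer is linear.
As in \cite{LS}, the biases and the coefficients of the last layer are arbitrary real numbers.

\subsection{Regularised networks}
\label{sub:regularised}
For $\ell=1,\dots,L$ and $\lambda>0$, let $\sigma^{\ell}_{\lambda} : \R \to [0,1]$ be a strictly increasing function, called a \textbf{regularised activation}; it corresponds to $\sigma_{\lambda^\ell(\lambda)}$ in \cite{LS}.
Given real weights and biases and an input $\x^0$, we put $\x^0_\lambda \coloneqq \x^0$ and define the \textbf{quantized} and \textbf{regularised representations} by
\begin{equation}\label{eq:representations}
    \x^{\ell} \coloneqq H(\x^{\ell-1} \W^{\ell} + \bb^{\ell}) \,, \qquad
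    \x^{\ell}_{\lambda} \coloneqq \sigma^{\ell}_{\lambda}(\x^{\ell-1}_{\lambda} \W^{\ell} + \bb^{\ell}) \,, \qquad \ell = 1, \dots, L \,.
\end{equation}

\section{Counting active neurons suffices for universality}
\label{sec:expressivity}

\begin{thm}[Uniform approximation by counting]\label{th:expressivity}
Let $S,\Lambda>0$ and $X^0 \coloneqq [0,S]^d$, and let $f : X^0 \to \R$ be $\Lambda$-Lipschitz.
For every integer $n \geq 1$ there is a QNN $\Phi = \ph^3 \circ \ph^2 \circ \ph^1$, with $N \coloneqq n^d$ neurons in each of its two hidden layers, such that
\begin{equation}\label{eq:error}
    \sup_{\x \in X^0} |\Phi(\x) - f(\x)| \leq \frac{\Lambda \sqrt{d}\, S}{2n} \,.
\end{equation}
The entries of $\W^1$ lie in $\{0,1\}$, and those of $\W^2$ are all equal to $1$.

In particular, for every $\eps>0$, a uniform error smaller than $\eps$ is achieved with at most
\begin{equation}\label{eq:size}
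    (2d+2) \left\lceil \frac{\Lambda \sqrt{d}\, S}{\eps} \right\rceil^{d}
\end{equation}
neurons, even if the inputs and the output are counted.
\end{thm}

\begin{proof}
Set $\delta \coloneqq S/n$ and define
\begin{equation}\label{eq:count}
    k(t) \coloneqq \sum_{m=1}^{n-1} H(t - m\delta) \,, \qquad
    J(\x) \coloneqq 1 + \sum_{i=1}^{d} n^{i-1}\, k(x_i) \,.
\end{equation}
The first layer consists of the constant neuron $H(0)=1$ and of $n^{i-1}$ copies of the neuron $H(x_i - m\delta)$, for each $1 \le i \le d$ and $1 \le m \le n-1$.
It has $1 + (n-1)\sum_{i=1}^d n^{i-1} = N$ neurons, its weights lie in $\{0,1\}$, and the sum of its outputs is $J(\x) \in \{1,\dots,N\}$.
We can therefore take as second layer the neurons $H(J(\x) - j)$, $j = 1, \dots, N$, all of whose weights are $1$.

For $1 \le j \le N$, write $j - 1 = \sum_{i=1}^d n^{i-1} k_i$ with uniquely determined digits $k_i \in \{0,\dots,n-1\}$, and let $\z_j \in X^0$ be the point with coordinates $(k_i + \frac12)\delta$.
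With $y_j \coloneqq f(\z_j)$ and $y_0 \coloneqq 0$, the output is the telescoping sum
\begin{equation}\label{eq:network}
    \Phi(\x) \coloneqq \sum_{j=1}^{N} (y_j - y_{j-1})\, H(J(\x) - j) = y_{J(\x)} = f(\z_{J(\x)}) \,.
\end{equation}
For $\x\in X^0$, the digits of $J(\x)-1$ are the numbers $k(x_i)$, and $k(x_i)\delta \le x_i \le (k(x_i)+1)\delta$.
Hence $\|\z_{J(\x)} - \x\| \le \sqrt{d}\,\delta/2$, which gives \eqref{eq:error}.

For $n = \lceil \Lambda\sqrt{d}\,S/\eps \rceil$ the error is at most $\eps/2$, and there are $d + 2N + 1 \le (2d+2)N$ neurons in all.
\end{proof}

\begin{xmp}
Let $d=2$ and $n=S=3$.
The first layer contains the constant neuron, the neurons $H(x_1-1)$ and $H(x_1-2)$, and three copies of each of $H(x_2-1)$ and $H(x_2-2)$.
Inside the nine unit squares of $[0,3]^2$, the number of active neurons is
\begin{equation*}
    \begin{array}{|c|c|c|}
        \hline 7 & 8 & 9 \\
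        \hline 4 & 5 & 6 \\
        \hline 1 & 2 & 3 \\
        \hline
    \end{array}
\end{equation*}
and the rest of the network is a stair function of this number.
\end{xmp}

\begin{rmk}
The proof in \cite{LS} is elementary too, so we spell out what has been saved.
That proof first represents the characteristic function of a box \cite[Lemma~3.1]{LS}, distinguishing four kinds of interval and using two Heaviside functions, which differ at the origin.
It then assembles $N$ such sub-networks through block matrices.
Since their contributions are added, it must also assign the faces of the boxes so as to obtain an exact partition of the closed cube.

These three steps are absent here.
No characteristic function of a box is needed.
There is no wiring between the hidden layers to specify, because all the neurons of the second layer receive the same sum.
Faces need no attention, because $J$ has one value at each point and the error estimate uses only non-strict inequalities.
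We retain the grid, its enumeration in base $n$ and the Lipschitz estimate, and we add only the repetition of neurons and the telescoping in \eqref{eq:network}.
\end{rmk}

\begin{rmk}
On a given grid, our network has $2N$ hidden neurons, against $(2d+1)N$ in \cite{LS}.
We do not claim that this is optimal: cell recognition also becomes cheaper if the boxes share their half-space tests.
Note moreover that the hidden layers do not depend on $f$, and that the regularity of $f$ enters only in the last estimate.
For a continuous $f$ with modulus of continuity $\omega$, the same network has error at most $\omega(\sqrt{d}\,S/(2n))$.
Thus density in $C^0(X^0)$ follows directly.
\end{rmk}

\section{Passing to the limit in regularised networks}
\label{sec:discontinuity}

We now ask when the regularised representations \eqref{eq:representations} converge to the quantized ones.
The hypothesis is that of \cite[Definition~1]{LS}, in different notation.
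All limits in this section are taken as $\lambda \to 0$.

\begin{dfn}[Rate convergence]\label{dfn:rate}
Let $r^1(\lambda), \dots, r^L(\lambda)$ be positive functions tending to $0$.
The activations $\sigma^\ell_\lambda$ are \textbf{rate convergent} with these rates if, for every $\eps>0$ and $\ell=1,\dots,L$, the points
\begin{equation*}
    \alpha^{\ell}_{\lambda} \coloneqq (\sigma^{\ell}_{\lambda})^{-1}\big(\eps r^{\ell}(\lambda)\big) \,, \qquad
    \beta^{\ell}_{\lambda} \coloneqq (\sigma^{\ell}_{\lambda})^{-1}\big(1 - \eps r^{\ell}(\lambda)\big)
\end{equation*}
are defined for small $\lambda$, and
\begin{align}
    \alpha^{\ell}_{\lambda} &\to 0 \,, \label{eq:R1} \\
    \beta^{\ell}_{\lambda} &\to 0 \,, \label{eq:R2} \\
    \big(1 - \sigma^{\ell}_{\lambda}(0)\big) / r^{\ell}(\lambda) &\to 0 \,, \label{eq:R3} \\
    r^{\ell-1}(\lambda) / \beta^{\ell}_{\lambda} &\to 0 \qquad \text{if } \ell \geq 2 \,. \label{eq:R4}
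\end{align}
\end{dfn}

The next statement is \cite[Theorem~5.1]{LS}; it also appears in \cite{Spallanzani2022}.
We keep the induction over the layers used in \cite{LS}.
The simplification is to note at the outset that the transition interval $[\alpha^\ell_\lambda,\beta^\ell_\lambda]$ lies to the left of the origin, at a distance exceeding the error inherited from the previous layer.
A zero pre-activation is then no different from a positive one.

\begin{thm}[Pointwise convergence of the representations]\label{th:pointwise}
If the activations $\sigma^\ell_\lambda$ are rate convergent, then for any fixed weights, biases and input $\x^0$,
\begin{equation*}
    \| \x^{\ell}_{\lambda} - \x^{\ell} \| = o\big(r^{\ell}(\lambda)\big) \,, \qquad \ell = 1, \dots, L \,.
\end{equation*}
\end{thm}

\begin{proof}
We use induction on $\ell$.
Fix $\eps>0$ and a neuron of layer $\ell$, and let $s$ and $s+e_\lambda$ be its quantized and regularised pre-activations.
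If $\ell=1$, then $e_\lambda=0$.
Otherwise $e_\lambda$ is a fixed linear function of $\x^{\ell-1}_\lambda-\x^{\ell-1}$, so $e_\lambda = o(r^{\ell-1}(\lambda))$.
For small $\lambda$, \eqref{eq:R3} gives $\sigma^\ell_\lambda(0) > 1-\eps r^\ell(\lambda)$, that is, $\beta^\ell_\lambda<0$, and then \eqref{eq:R4} gives $|e_\lambda| < -\beta^\ell_\lambda$ (trivially so if $\ell=1$).
Consequently, for small $\lambda$:
\begin{itemize}
    \item if $s \ge 0$, then $s+e_\lambda > \beta^\ell_\lambda$, so $1-\eps r^\ell(\lambda) < \sigma^\ell_\lambda(s+e_\lambda) \le 1$;
    \item if $s < 0$, then $s+e_\lambda < \alpha^\ell_\lambda$ by \eqref{eq:R1} and $e_\lambda\to0$, so $0 \le \sigma^\ell_\lambda(s+e_\lambda) < \eps r^\ell(\lambda)$.
\end{itemize}
In both cases $|\sigma^\ell_\lambda(s+e_\lambda) - H(s)| < \eps r^\ell(\lambda)$.
The claim follows, since $\eps$ is arbitrary and the layer has finitely many neurons.
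\end{proof}

\begin{rmk}
The proof in \cite{LS} has three cases in the base step and four in the inductive step; here there is one for each value of $H$.
We have also used fewer hypotheses.
Condition \eqref{eq:R2} plays no role, and in fact it follows from \eqref{eq:R1} and \eqref{eq:R3}, because $\alpha^\ell_\lambda<\beta^\ell_\lambda<0$ for small $\lambda$.
In \eqref{eq:R4} it is enough that the quotient stays bounded.
Finally, the differentiability of $\sigma^\ell_\lambda$ and its pointwise convergence to $H$, both assumed in \cite{LS}, were not invoked.
\end{rmk}

\section{Conclusions}
\label{sec:conclusions}

We have given short, self-contained proofs of the two theorems of \cite{LS} that concern discontinuous networks, with no loss in their statements.
\begin{enumerate}
    \item Theorem~\ref{th:expressivity} recovers uniform approximation by three-layer QNNs with the size bound \eqref{eq:size}.
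    The whole network is described by \eqref{eq:count} and \eqref{eq:network}: it is a stair function of the number of active neurons in its first layer.
    \item Theorem~\ref{th:pointwise} recovers the pointwise convergence of regularised networks with the same rates, by comparing each pre-activation with one endpoint of the transition interval.
\end{enumerate}

\end{document}
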